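# Tight Size Bounds for Coresets That Reproduce a Fractional Hessian Power Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order coresets are weighted subsets of the training data chosen to reproduce a preconditioned gradient. They have been proposed for the updates $H^{-k}g$, where $g$ is the gradient, $H$ is the full Hessian matrix, and $k\in[0,1]$ is the Hessian power. In dimension $d$, the gradient step ($k=0$) and the Newton step ($k=1$) can be reproduced exactly by $O(d)$ examples. We show that this fails for every power in between. Fix $0<k<1$, and consider convex examples whose average Hessian has condition number at most $\kappa$, with $d,\kappa\ge4$. The worst-case number of examples needed to reproduce one step with relative error $\epsilon\le1/2$, in the norm induced by $H^k$, is

$$\Theta_k\Big(d\cdot\min\Big\{d,\ \ln\kappa\cdot\ln\Big(1+\frac1{\epsilon\ln\kappa}\Big)\Big\}\Big).$$

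This is of order $d^2$ for an exact step, and of order $\min\{d^2,d/\epsilon\}$ when $\kappa$ is unrestricted. The superlinear lower bounds hold for ridge regression, even if weights may be negative and the steps of arbitrarily many coresets are averaged. We also show that, for weights summing to one, an analytic preconditioner $\phi(H)$ always admits exact coresets of size $O(d)$ if and only if $\phi$ is rational.

## 1 Introduction

The cost of training grows with the amount of data, and much of the data is often redundant. Coreset methods exploit this by selecting a small weighted subset on which the optimizer takes nearly the same step as on the entire dataset. How small the subset can be limits how much such a method can save.

For gradient descent, the subset has to match the gradient $g$ (Mirzasoleiman et al., 2020). Pooladzandi, Davini and Mirzasoleiman (2022) introduced AdaCore, which matches the Newton direction $H^{-1}g$ instead. One of their aims is that first- and second-order optimizers behave on the subset as they do on the full data. Their convex analysis treats the entire family

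$$w\leftarrow w-\eta H^{-k}g,\qquad 0\le k\le1,\tag{1}$$

where $k$ is the Hessian power of AdaHessian (Yao et al., 2020). The analysis assumes a subset of a given accuracy, and does not bound its size.

It is natural to expect that $O(d)$ examples always suffice. A step consists of only $d$ numbers, and Carathéodory's theorem gives exact coresets of linear size at both ends of the family. Ruling this out is difficult for two reasons. First, lower bounds for approximating the Hessian do not apply, because only one vector has to be preserved. Second, the selector can use the weights to cancel errors against each other.

Here, we determine the worst-case size for every fixed $0<k<1$, up to constant factors, jointly in the dimension, the condition number and the accuracy (Theorem 4.2). The examples are convex, and we measure the relative error of one step in the norm induced by $H^k$. With $\Lambda=\ln\kappa$, the orders of magnitude are as follows.

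| Accuracy | $k=0$ or $k=1$ | Fixed $0<k<1$ |
|---|---|---|
| $1/\Lambda\le\epsilon\le1/2$ | $O(d)$ | $\Theta(d\min\{d,1/\epsilon\})$ |
| $0<\epsilon\le\min\{1/2,1/\Lambda^2\}$ | $O(d)$ | $\Theta(d\min\{d,\Lambda\ln(1/\epsilon)\})$ |
| $\epsilon=0$ | $O(d)$ | $\Theta(d^2)$ |

We first construct a ridge regression problem on which the steps of all small subsets are biased to the same side of one hyperplane (Theorem 4.4). Hence, no selection rule, step size or averaging scheme can remove the error. Next, we construct coresets that match this bound (Theorem 4.5). Finally, we show that for general analytic preconditioners the size of exact coresets is governed by the degree of the preconditioner as a rational function (Theorem 4.6).

## 2 Related Work

CRAIG (Mirzasoleiman et al., 2020), GradMatch (Killamsetty et al., 2021) and AdaCore select subsets greedily, and state their convergence guarantees in terms of the resulting error. Our lower bound applies to all selection rules. Fractional powers of a curvature or covariance matrix appear in full-matrix AdaGrad (Duchi et al., 2011), and in interpolations between gradient and natural gradient descent (Amari et al., 2020).

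Two upper bounds for our problem follow from earlier work. Matching all entries of $g$ and $H$ gives exact coresets of size $O(d^2)$; see Jubran et al. (2019). Spectral sparsification (Batson et al., 2012; Reis & Rothvoss, 2020), with linear constraints to preserve $g$ (Jambulapati et al., 2024; Lau et al., 2025), gives size $O(d/\epsilon^2)$ by the Löwner–Heinz inequality. We show that the first bound is optimal, and improve the second to $O(d/\epsilon)$.

We know of no earlier superlinear lower bound for a single fractional step. For the inverse, the known results are positive. Elfving (1952) showed that designs optimizing $g^\top H^{-1}g$ need only $O(d)$ support points. Dereziński & Mahoney (2019) removed the bias of subsampled Newton steps by averaging them with determinantal weights. Theorem 4.4 rules out such a correction for small subsets and fractional powers. In a different model, Dereziński et al. (2026) derive lower bounds on matrix-vector queries from polynomial inapproximability.

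Our proofs use several existing ideas. Chu et al. (2018) obtained effective resistance sparsifiers by combining a spectral approximation of accuracy $\sqrt\epsilon$ with separate control of the first-order error. We combine that idea with rational Krylov approximation of resolvents (Druskin et al., 2009; Güttel, 2013), using geometrically spaced poles as in Newman (1964). Theorem 4.6 uses the classical link between rational degree and the rank of Loewner matrices (Antoulas & Anderson, 1986).

## 3 Background and Problem Setting

Let $\mathcal L=\frac1n\sum_{i=1}^n l_i$, where each $l_i:\mathbb R^d\to\mathbb R$ is convex and twice differentiable. At the current point, write $g_i$ and $H_i\succeq0$ for the gradient and Hessian of $l_i$, and $g,H$ for their averages. We assume that $g\ne0$ and $\alpha I\preceq H\preceq\kappa\alpha I$ for some $\alpha>0$. Throughout, $\kappa\ge4$ and $\Lambda=\ln\kappa$.

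For weights $\gamma\in\mathbb R^n$, let $g_\gamma=\sum_i\gamma_ig_i$ and $H_\gamma=\sum_i\gamma_iH_i$. The *size* of $\gamma$ is its number of nonzero entries. The steps on the full data and, when $H_\gamma\succ0$, on the subset are

$$\Delta=H^{-k}g,\qquad\Delta_\gamma=H_\gamma^{-k}g_\gamma.$$

With $\|v\|_A^2=v^\top Av$, we measure the error of a vector $v$ by

$$\operatorname{err}(v)=\frac{\|v-\Delta\|_{H^k}}{\|\Delta\|_{H^k}}.$$

The denominator equals $(g^\top H^{-k}g)^{1/2}$, the decrement used in the analysis of AdaCore. Section 4.6 shows that this error directly controls the decrease of the loss.

An *$\epsilon$-coreset for power $k$* is a vector $\gamma\ge0$ with $H_\gamma\succ0$ and $\operatorname{err}(\Delta_\gamma)\le\epsilon$. Let $s_k(d,\kappa,\epsilon)$ be the least $s$ such that every instance as above, with any $n$, has an $\epsilon$-coreset of size at most $s$.

**Exact coresets.** By Carathéodory's theorem, any $q$ linear statistics of a nonnegative weight vector can be preserved by nonnegative weights of size at most $q$. Preserving $g$ and $H$ gives

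$$s_k(d,\kappa,0)\le d(d+3)/2.\tag{2}$$

For $k\in\{0,1\}$, size $2d$ suffices. Keep the weights $1/n$ on at most $d$ examples whose Hessians have a positive definite sum. Then apply Carathéodory's theorem to the remaining vectors $g_i$ if $k=0$, or to the remaining vectors $g_i-H_iH^{-1}g$ if $k=1$.

## 4 Coresets for Fractional Hessian Powers

We first explain why a coreset for the Newton step does not serve other powers. Then, we state the optimal size and the two bounds behind it.

### 4.1 When Newton Coresets Fail

AdaCore requires $\|H^{-1}g-\sum_j\gamma_jH_j^{-1}g_j\|\le\epsilon$. Even with $\epsilon=0$, this does not make the power-$k$ step on the subset a descent direction.

**Proposition 4.1.** *For every $0\le k<1$, there are two strongly convex quadratic losses on $\mathbb R^2$ with the following property. The first example satisfies $H_1^{-1}g_1=H^{-1}g$ at every point. At some point, its step $H_1^{-k}g_1$ increases $\mathcal L$ for every learning rate $\eta>0$.*

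Hence, for $k<1$, the one-step decrease of the full loss in Corollary 4.2 of Pooladzandi et al. (2022) does not follow from their matching condition alone. We therefore ask the subset to match the step that is actually taken.

### 4.2 The Optimal Coreset Size

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that for all $0<k<1$, $d\ge4$, $\kappa\ge4$ and $0\le\epsilon\le1/2$,*

$$c\sin(\pi k)\,dM\ \le\ s_k(d,\kappa,\epsilon)\ \le\ C\,dM,\qquad M=\min\Big\{d,\ \Lambda\ln\Big(1+\frac1{\epsilon\Lambda}\Big)\Big\},$$

*where $M=d$ if $\epsilon=0$.*

At high accuracy, the choice of norm does not matter.

**Corollary 4.3.** *Fix $0<k<1$, and let $d,\kappa\ge4$ and $0<\epsilon\le1/\kappa$. If the error is measured by $\|v-\Delta\|_2/\|\Delta\|_2$, the worst-case coreset size is $\Theta_k(d\min\{d,\ln\kappa\ln(1/\epsilon)\})$.*

### 4.3 A Hard Ridge Regression Problem

**Theorem 4.4.** *Let $0<k<1$ and $\kappa\ge4$. Let $m\ge1$ be an integer, $D\ge2$ an even integer, and $d\ge m+D$. There is a ridge regression problem with $n=mD$ examples in $\mathbb R^d$ and $I\preceq H\preceq\kappa I$, and a point at which the following holds. Let $\mathcal C$ be the closed convex cone generated by the steps $\Delta_\gamma$, over all $\gamma\in\mathbb R^n$ of size at most $n/4$ with $H_\gamma\succ0$. Then every $v\in\mathcal C$ satisfies*

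$$\operatorname{err}(v)\ \ge\ \frac{\sin(\pi k)}{4000\,m}\,e^{-40m/\Lambda}.$$

The cone $\mathcal C$ contains every positively rescaled step of a small subset, every average of such steps, and the expected step of every randomized selection rule. For $n\ge4$, it also contains all sums $\sum_j\gamma_jH_j^{-k}g_j$ with $\gamma\ge0$, however many terms they have. These are the power-$k$ versions of the sum used by AdaCore.

In the construction, all examples have the same gradient and differ only in curvature, which is one of the situations that motivated AdaCore. We arrange for the uniform weights to minimize $g^\top H_\gamma^{-k}g$ among weights summing to one. For $k=1$, any weights that preserve the action of $H$ on the single vector $H^{-1}g$ leave this quantity unchanged. For $0<k<1$, the power $H^{-k}$ is a mixture of the resolvents $(H+tI)^{-1}$, and a minimizer must preserve the action of $H$ on all the vectors $(H+tI)^{-1}g$. The violations enter as squares, so they cannot cancel.

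### 4.4 Extracting Coresets of Optimal Size

**Theorem 4.5.** *For every instance of Section 3, every $0<k<1$ and every integer $m\ge1$, there is a probability vector $\gamma$ of size at most $Cmd$, with $C$ an absolute constant, such that $H_\gamma\succ0$ and*

$$\operatorname{err}(\Delta_\gamma)\le\frac1m\,e^{-m/\Lambda}.$$

*The same $\gamma$ has error at most $3e^{-m/\Lambda}$ for every other power in $(0,1)$.*

The coreset approximates $H$ spectrally to accuracy of order $1/\sqrt m$, and satisfies $O(md)$ linear equations exactly. One group of equations cancels the first-order error of the step, which leaves an error of order $1/m$. Another group preserves the action of $H$ on a rational Krylov space, which gives the exponential factor.

### 4.5 General Spectral Preconditioners

Let $\phi\not\equiv0$ be real analytic on an open interval $J\subseteq(0,\infty)$. If $\phi$ is rational, its degree $r$ is the larger of the degrees of its numerator and denominator in lowest terms. Otherwise, set $r=\infty$.

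Consider instances in which every $H_i$ has its spectrum in $J$. Let $s_\phi(d)$ be the least $s$ such that each of them has a probability vector $\gamma$ of size at most $s$ with $\phi(H_\gamma)g_\gamma=\phi(H)g$.

**Theorem 4.6.** *For every such $\phi$ and every $d\ge1$, we have $s_\phi(d)=\Theta(d\min\{d,r+1\})$, with absolute constants. More precisely,*

$$d+1\le s_\phi(d)\le\min\{(r+1)d,\ d(d+3)/2\}+1,$$

*and $s_\phi(d)\ge m(d-2m)+1$ for every integer $1\le m<\min\{r,d/2\}$.*

Thus, damped Newton steps have exact coresets of linear size, while every nonrational analytic preconditioner needs order $d^2$ examples in the worst case. As $J$ can be arbitrarily short, this holds even if every example has condition number close to one.

### 4.6 Convergence Analysis

**Proposition 4.7.** *Let $0\le k\le1$, let $\mathcal L$ be $\beta$-smooth, and let $H\succeq\alpha I$ at $w$. If $\operatorname{err}(v)\le\epsilon\le1$, then with $\eta=\alpha^k/\beta$,*

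$$\mathcal L(w-\eta v)-\mathcal L(w)\le-(1-\epsilon^2)\frac{\alpha^k}{2\beta^{k+1}}\|g\|^2.$$

For comparison, the decrease stated for AdaCore is $\frac{\alpha^{k+2}}{2\beta^{k+3}}(\|g\|-\beta\epsilon)^2$, with $\epsilon$ its absolute error. Coresets of size $O(d)$ from Theorem 4.5, selected at every step, gain a factor of order $(\beta/\alpha)^2$ and have no error floor. The proofs of all results in this section are in Appendix A.

## 5 Conclusion

We determined the worst-case size of coresets that reproduce one step $H^{-k}g$ on convex examples. The linear size available for gradient and Newton steps comes from the rationality of their preconditioners. For fractional powers, the size must grow with the accuracy until it reaches order $d^2$.

Our lower bounds concern reproducing the step. They do not preclude convergence with smaller subsets, as Proposition 4.7 shows. They also concern the full-matrix update (1). The diagonal step $\operatorname{diag}(H)^{-k}g$, on which practical AdaHessian is based, depends on only $2d$ linear statistics and has exact coresets of that size. Finally, our construction uses the full Hessian, and we leave open how cheaply coresets of optimal size can be found.

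## A Proofs of Theorems

For $0<k<1$, let $d\mu(t)=\frac{\sin\pi k}{\pi}t^{-k}\,dt$ on $(0,\infty)$. Euler's integral

$$\int_0^\infty\frac{t^{z-1}}{1+t}\,dt=\frac\pi{\sin\pi z},\qquad0<\operatorname{Re}z<1,\tag{3}$$

gives the first identity below for $x>0$. Differentiating in $x$ gives the other two:

$$\int\frac{d\mu(t)}{x+t}=x^{-k},\qquad\int\frac{d\mu(t)}{(x+t)^2}=kx^{-k-1},\qquad\int\frac{d\mu(t)}{(x+t)^3}=\frac{k(k+1)}2x^{-k-2}.\tag{4}$$

Suppose that $H_\gamma\succ0$ and $g_\gamma=g$. Write $E=H_\gamma-H$, $R_t=(H+tI)^{-1}$ and $\tilde R_t=(H_\gamma+tI)^{-1}$. Applying the resolvent identity twice gives $\tilde R_t=R_t-R_tER_t+R_tE\tilde R_tER_t$. Hence,

$$\Delta_\gamma-\Delta=-\int R_tER_tg\,d\mu(t)+\int R_tE\tilde R_tER_tg\,d\mu(t).\tag{5}$$

### A.1 Proof of Theorem 4.4

**The instance.** Choose orthonormal vectors $e_*,e_1,\dots,e_m$ and a subspace $U$ of dimension $D-1$ orthogonal to them. Identify $U$ with the zero-sum vectors in $\mathbb R^D$. For $p\in[D]$, let $u_p\in U$ be $\sqrt D$ times the projection of the $p$-th standard basis vector of $\mathbb R^D$. Then

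$$\sum_pu_p=0,\qquad\frac1D\sum_pu_pu_p^\top=P_U,$$

where $P_U$ is the orthogonal projection onto $U$. For every zero-sum $\xi\in\{\pm1\}^D$, the unit vector $a=\xi/\sqrt D\in U$ satisfies $a^\top u_p=\xi_p$ for all $p$.

Let $h=\min\{20,\Lambda/(2m)\}$ and $\lambda_j=\kappa e^{-jh}$ for $0\le j\le m$. For $j\ge1$ we have $2\le\sqrt\kappa\le\lambda_j<\kappa$. For $(j,p)\in[m]\times[D]$, define

$$x_{jp}=\sqrt{m(\lambda_j-1)}\,e_j+\sqrt{\kappa-1}\,u_p,\qquad\bar w=\sqrt m\,e_*+\sum_{j=1}^m\sqrt{\frac{\lambda_j^{k+1}}{\lambda_j-1}}\,e_j,$$

$$l_{jp}(w)=\tfrac12\big(x_{jp}^\top w-x_{jp}^\top\bar w\big)^2+\tfrac12\|w\|^2.$$

At $\bar w$, every example has gradient $g=\bar w$, and $H_{jp}=I+x_{jp}x_{jp}^\top$. Averaging gives

$$H=I+\sum_{j=1}^m(\lambda_j-1)e_je_j^\top+(\kappa-1)P_U.$$

Thus $I\preceq H\preceq\kappa I$, and

$$\Phi:=g^\top H^{-k}g=m+\sum_{j=1}^m\frac{\lambda_j}{\lambda_j-1}\le3m.$$

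Let $\gamma\in\mathbb R^n$ have size at most $n/4$ and satisfy $H_\gamma\succ0$. Its total weight $W=e_*^\top H_\gamma e_*$ is positive, and $\Delta_\gamma=W^{1-k}\Delta_{\gamma/W}$. Therefore $\mathcal C$ is generated by weights with $W=1$, and we assume this normalization. Then $g_\gamma=g$ and $H_\gamma e_*=e_*$, so

$$e_*^\top\Delta_\gamma=e_*^\top\Delta=\sqrt m.\tag{6}$$

**The first-order term vanishes.** Let $\psi_j(t)=\lambda_j^{(k+1)/2}/(\lambda_j+t)$ for $0\le j\le m$. Then $x_{jp}^\top R_tg=\sqrt m\,\psi_j(t)$, and $\int\psi_j^2\,d\mu=k$ by (4). Since $E=\sum_{j,p}(\gamma_{jp}-1/n)x_{jp}x_{jp}^\top$,

$$\int g^\top R_tER_tg\,d\mu=mk\sum_{j,p}(\gamma_{jp}-1/n)=0.$$

Write $z_t=ER_tg$. By (5),

$$\Gamma:=g^\top\Delta_\gamma-\Phi=\int z_t^\top(H_\gamma+tI)^{-1}z_t\,d\mu(t).\tag{7}$$

With the row sums $\rho_j=\sum_p\gamma_{jp}$, we have

$$z_t=\sum_{j=1}^m\psi_j(t)b_j,\qquad b_j=(m\rho_j-1)\sqrt{\lambda_j-1}\,e_j+\sqrt{m(\kappa-1)}\sum_p\gamma_{jp}u_p.$$

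**The remainder is large.** Let $\sigma=\frac1{18}\sin(\pi k)e^{-40m/\Lambda}$, and note that $\sigma\le k$. We claim that

$$\Gamma\ge3\sigma/64.\tag{8}$$

We use the Cauchy–Schwarz inequality in the form

$$z^\top A^{-1}z\ge\frac{(a^\top z)^2}{a^\top Aa}\qquad(A\succ0,\ a\ne0).\tag{9}$$

*Case 1: $\rho_j<1/(2m)$ for some $j$.* Then $e_j^\top H_\gamma e_j=1+m\rho_j(\lambda_j-1)\le\lambda_j$. Also,

$$(e_j^\top z_t)^2=(m\rho_j-1)^2(\lambda_j-1)\psi_j(t)^2\ge\lambda_j\psi_j(t)^2/8.$$

Applying (9) with $a=e_j$ in (7), and then (4), gives

$$\Gamma\ge\frac18\int\frac{\lambda_j^{k+2}}{(\lambda_j+t)^3}\,d\mu(t)=\frac{k(k+1)}{16}\ge\frac{3\sigma}{64}.$$

*Case 2: $\rho_j\ge1/(2m)$ for all $j$.* Let $A=H_\gamma+\kappa I$. Since $H_\gamma+tI\preceq(1+t/\kappa)^2A$,

$$\Gamma\ge\int\Big\|\sum_{j=1}^m\frac{\kappa\,\psi_j(t)}{\kappa+t}\,A^{-1/2}b_j\Big\|^2d\mu(t).$$

Partial fractions give

$$\frac{\kappa\,\psi_j(t)}{\kappa+t}=\frac\kappa{\kappa-\lambda_j}\Big(\psi_j(t)-(\lambda_j/\kappa)^{(k+1)/2}\psi_0(t)\Big).$$

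Apply Lemma B.1 to each coordinate of the vector inside the norm. Discarding the contribution of the coefficient of $\psi_0$, and using $\kappa/(\kappa-\lambda_j)\ge1$, we get

$$\Gamma\ge\sigma\sum_{j=1}^mb_j^\top A^{-1}b_j.\tag{10}$$

As $\gamma$ has size at most $mD/4$, at least $m/2$ rows $j$ contain at most $D/2$ nonzero weights. For such a row, choose a zero-sum $\xi\in\{\pm1\}^D$ with $\xi_p=1$ whenever $\gamma_{jp}\ne0$, and let $a=\xi/\sqrt D\in U$. Every example $x$ satisfies $(a^\top x)^2=\kappa-1$, so $a^\top Aa=2\kappa$. Moreover, $a^\top b_j=\sqrt{m(\kappa-1)}\,\rho_j$. By (9),

$$b_j^\top A^{-1}b_j\ge\frac{m(\kappa-1)\rho_j^2}{2\kappa}\ge\frac3{32m}.$$

Summing over these rows in (10) proves (8).

**Separating the cone.** Let $\tau=\sigma/(64m)$. By (8) and $\Phi\le3m$, every normalized generator satisfies $g^\top\Delta_\gamma\ge(1+\tau)\Phi$. Let $v$ be a finite nonnegative combination of normalized generators, with coefficients summing to $\eta$. Using (6),

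$$e_*^\top v=\eta\sqrt m,\qquad g^\top v\ge\eta(1+\tau)\Phi.$$

Put $\epsilon=\operatorname{err}(v)$. Every vector $y$ satisfies $|y^\top(v-\Delta)|\le\epsilon\sqrt\Phi\,\|y\|_{H^{-k}}$. Taking $y=e_*$ gives $\eta\ge1-\sqrt3\,\epsilon$, and taking $y=g$ gives $g^\top v\le(1+\epsilon)\Phi$. Hence $(1-\sqrt3\,\epsilon)(1+\tau)\le1+\epsilon$. Since $\tau<0.01$,

$$\tau\le\epsilon\big(1+\sqrt3(1+\tau)\big)\le3\epsilon.$$

Thus $\epsilon\ge\sigma/(192m)$, which implies the stated bound because $18\cdot192<4000$. By continuity, the bound holds on all of $\mathcal C$. ∎

### A.2 Proof of Theorem 4.5

Scaling all Hessians by a common factor does not change the relative error. We may therefore assume that the spectrum of $H$ lies in $[1,\kappa]$.

**The Krylov space.** Let $\nu=\lfloor m/\Lambda\rfloor$ and $\theta_j=e^{j-1/2}$ for $1\le j\le\lceil\Lambda\rceil$. Define

$$P(x)=\prod_j(x-\theta_j)^\nu,\qquad Q(x)=\prod_j(x+\theta_j)^\nu,\qquad B=P/Q.$$

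Both polynomials have degree $N=\nu\lceil\Lambda\rceil\le2m$. For $x>0$, we have $|x-\theta_j|/(x+\theta_j)=\tanh(\frac12|\ln(x/\theta_j)|)\le1$. If $x\in[1,\kappa]$, this ratio is at most $1/4$ for some $j$. Hence,

$$|B|\le1\ \text{ on }(0,\infty),\qquad|B|\le e^{-\nu}\le e^{1-m/\Lambda}\ \text{ on }[1,\kappa].\tag{11}$$

Let $\mathcal K=\operatorname{span}\{H^jQ(H)^{-1}g:0\le j<N\}$. Since $P(-t)=(-1)^NQ(t)$ and $Q(-t)=(-1)^NP(t)$, the polynomial $Q(x)-B(t)P(x)$ vanishes at $x=-t$. Thus $(1-B(t)B(x))/(x+t)$ is a polynomial in $x$ of degree less than $N$, divided by $Q(x)$. It follows that

$$R_tg-B(t)R_tB(H)g\in\mathcal K\qquad\text{for all }t>0.\tag{12}$$

If $N=0$, then $B=1$ and $\mathcal K=\{0\}$, and (11) and (12) still hold.

**The coreset.** We impose the conditions

$$\sum_i\gamma_i=1,\qquad g_\gamma=g,\qquad E\mathcal K=\{0\},\qquad\int R_tER_tg\,d\mu=0.$$

They ask $\gamma$ to preserve at most $1+d+2md+d\le5md$ linear statistics of the uniform weights. Let $\delta=1/\sqrt{6m}\le1/2$. By Lemma B.2, the conditions are met by some $\gamma\ge0$ of size $O(md)$ with $-\delta H\preceq E\preceq\delta H$. In particular, $H_\gamma\succeq H/2\succ0$.

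**The error.** By (12), $ER_tg=B(t)ER_tB(H)g$. So (5) becomes

$$\Delta_\gamma-\Delta=\int B(t)\,R_t(E\tilde R_tE)R_tB(H)g\,d\mu(t).$$

We have $0\preceq E\tilde R_tE\preceq2EH^{-1}E\preceq2\delta^2H$. By (4), every vector $y$ satisfies $\int\|R_ty\|_H^2\,d\mu=k\|y\|_{H^{-k}}^2$. Using $|B(t)|\le1$ and applying Cauchy–Schwarz twice,

$$|y^\top(\Delta_\gamma-\Delta)|\le2\delta^2\int\|R_ty\|_H\,\|R_tB(H)g\|_H\,d\mu\le2\delta^2\,\|y\|_{H^{-k}}\|B(H)g\|_{H^{-k}}.$$

Take the supremum over $\|y\|_{H^{-k}}=1$. By (11) and $\|g\|_{H^{-k}}=\|\Delta\|_{H^k}$,

$$\operatorname{err}(\Delta_\gamma)\le2\delta^2e^{1-m/\Lambda}\le\frac1me^{-m/\Lambda}.$$

For another power, the first integral in (5) need not vanish. Since $|a^\top Eb|\le\delta\|a\|_H\|b\|_H$, the same estimate bounds it with $\delta$ in place of $2\delta^2$. The error is then at most $(\delta+2\delta^2)e^{1-m/\Lambda}\le3e^{-m/\Lambda}$. ∎

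### A.3 Proof of Theorem 4.2 and Corollary 4.3

For $\epsilon>0$, let $M_0=\Lambda\ln(1+1/(\epsilon\Lambda))$. Since $\Lambda\ge1$ and $\epsilon\le1/2$, Bernoulli's inequality gives $M_0\ge\ln3>1$. With $x=M_0/\Lambda$, we have $1/\epsilon=\Lambda(e^x-1)$. The inequalities $xe^{x/2}\le e^x-1\le xe^x$ then yield

$$\frac{e^{-M_0/\Lambda}}{M_0}\le\epsilon\le\frac{e^{-M_0/(2\Lambda)}}{M_0}.\tag{13}$$

**Upper bound.** If $M=d$, use (2). Otherwise, apply Theorem 4.5 with $m=\lceil M_0\rceil\le2M$. By (13), the error is at most $\epsilon$.

**Lower bound.** Let $c_k=\sin(\pi k)/8000$ and $m=\lfloor c_kM\rfloor$.

If $m=0$, take $d$ examples with $H_i=d\,e_ie_i^\top$ and $g_i=e_1$. The requirement $H_\gamma\succ0$ forces size $d>c_kdM$.

If $m\ge1$, let $D$ be the largest even integer not exceeding $d-m$. Since $m\le d/8000$, we have $D\ge d/2$. The bound of Theorem 4.4 is positive, which covers $\epsilon=0$. For $\epsilon>0$, the inequality $m\le c_kM_0$ shows that the bound is at least $2e^{-M_0/(2\Lambda)}/M_0$, which exceeds $\epsilon$ by (13). Every $\epsilon$-coreset for that instance therefore has size greater than $mD/4\ge c_kdM/16$. ∎

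**Euclidean error.** The Euclidean relative error and $\operatorname{err}$ differ by a factor of at most $\kappa^{k/2}\le\sqrt\kappa$. The Euclidean coreset size thus lies between $s_k(d,\kappa,\epsilon\sqrt\kappa)$ and $s_k(d,\kappa,\epsilon/\sqrt\kappa)$, where $\epsilon\sqrt\kappa\le1/2$. Using $1\le\Lambda\le2\kappa^{1/4}$ and $\kappa\le1/\epsilon$, both accuracies $\epsilon'=\epsilon\kappa^{\pm1/2}$ satisfy

$$\tfrac12\epsilon^{-1/4}\le\frac1{\epsilon'\Lambda}\le\epsilon^{-3/2}.$$

Hence $\ln(1+1/(\epsilon'\Lambda))=\Theta(\ln(1/\epsilon))$, and the corollary follows from Theorem 4.2. ∎

### A.4 Proof of Theorem 4.6

**Upper bounds.** Preserving the total weight, $g$ and $H$ gives size $d(d+3)/2+1$.

Suppose that $\phi=P/Q$ in lowest terms has degree $r<\infty$. Then $Q$ has no zero in $J$. Let $z=Q(H)^{-1}g$, and impose

$$\sum_i\gamma_i=1,\qquad g_\gamma=g,\qquad H_\gamma H^jz=H^{j+1}z\quad(0\le j<r).$$

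Carathéodory's theorem gives a solution $\gamma\ge0$ of size at most $(r+1)d+1$. By induction, $H_\gamma^jz=H^jz$ for $j\le r$. So $Q(H_\gamma)z=g$, and

$$\phi(H_\gamma)g_\gamma=P(H_\gamma)z=P(H)z=\phi(H)g.$$

**Lower bounds.** Take $H_i=cI$ with $\phi(c)\ne0$, and $d+1$ affinely independent gradients with nonzero mean. Only the uniform weights reproduce the step, so $s_\phi(d)\ge d+1$.

Now let $1\le m<\min\{r,d/2\}$ and $D=d-2m$. Fix $c\in J$ and distinct points $a_1,\dots,a_m\in J$. We use square brackets for divided differences, and set $\chi(x)=\phi[x,c]$.

We claim that the $m$ functions $x\mapsto\phi[x,c,a_j]$ are linearly independent on $J$. A nontrivial relation with coefficients $\omega_j$ would give

$$\chi(x)\sum_j\frac{\omega_j}{x-a_j}=\sum_j\frac{\omega_j\chi(a_j)}{x-a_j}.$$

The sum on the left is not identically zero. Clearing denominators shows that $\chi$ is rational of degree at most $m-1$. Then $\phi(x)=\phi(c)+(x-c)\chi(x)$ has degree at most $m<r$, a contradiction.

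By the claim, there are points $a_1',\dots,a_m'\in J$ for which the matrix $T_{ij}=\phi[a_i',c,a_j]$ is invertible. For $X\in\mathbb R^{D\times m}$, set $Y=XT^{-1}$ and

$$H(X)=\begin{pmatrix}\operatorname{diag}(a)&0&X^\top\\0&\operatorname{diag}(a')&Y^\top\\X&Y&cI_D\end{pmatrix},\qquad g=\begin{pmatrix}\mathbf 1\\0\\0\end{pmatrix},\qquad y=\begin{pmatrix}0\\\mathbf 1\\0\end{pmatrix}.$$

For small $X$, write $\phi(H(X))=\frac1{2\pi\mathrm i}\oint\phi(\zeta)(\zeta I-H(X))^{-1}d\zeta$ on a fixed contour, and expand the resolvent around $X=0$. In block $(2,1)$, the terms of order zero and one vanish. The term of order two has entries

$$\frac{(Y^\top X)_{ij}}{(\zeta-a_i')(\zeta-c)(\zeta-a_j)},$$

which contribute $T_{ij}(Y^\top X)_{ij}$ to the integral. Therefore,

$$y^\top\phi(H(X))g=\operatorname{tr}\big((YT)^\top X\big)+O(\|X\|_F^3)=\|X\|_F^2+O(\|X\|_F^3).$$

Choose a ball around $0$ on which this expression vanishes only at $X=0$, and on which $H(X)$ has its spectrum in $J$. Let $X_0,\dots,X_{mD}$ be affinely independent points of the ball with mean zero. Take examples with $g_i=g$ and $H_i=H(X_i)$.

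Since $H(X)$ is affine in $X$, a probability vector that reproduces the step must satisfy $\sum_i\gamma_iX_i=0$. It is therefore uniform, and has size $m(d-2m)+1$.

Finally, let $u=\min\{d,r+1\}$. If $u\le8$, then $d+1\ge du/8$. Otherwise, $m=\lfloor u/4\rfloor$ is admissible and gives $m(d-2m)\ge du/16$. ∎

### A.5 Proof of Propositions 4.1 and 4.7

**Proposition 4.1.** Let $a=3^{1/(1-k)}$ and $z=(2,-1)^\top$. Take $l_i(w)=\frac12w^\top H_iw$ with

$$H_1=\operatorname{diag}(1,a),\qquad H_2=I+(3a+6)zz^\top.$$

At every $w$, we have $H_1^{-1}g_1=w=H^{-1}g$. At $w=(1,1)^\top$, the step of the first example is $v=H_1^{1-k}w=(1,3)^\top$, and

$$2g^\top v=(1+3a)+4-(3a+6)=-1.$$

By convexity, $\mathcal L(w-\eta v)\ge\mathcal L(w)+\eta/2$. ∎

**Proposition 4.7.** We have $\beta\eta\|v\|^2=\alpha^k\|v\|^2\le\|v\|_{H^k}^2$ and $g=H^k\Delta$. Smoothness gives

$$\mathcal L(w-\eta v)-\mathcal L(w)\le-\eta g^\top v+\frac\eta2\|v\|_{H^k}^2=\frac\eta2\big(\|v-\Delta\|_{H^k}^2-\|\Delta\|_{H^k}^2\big)\le-\frac\eta2(1-\epsilon^2)\,g^\top H^{-k}g.$$

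The claim follows from $g^\top H^{-k}g\ge\beta^{-k}\|g\|^2$. ∎

## B Bounding the Gram Matrix and the Sparsification Error

### B.1 Resolvents on a Geometric Grid

**Lemma B.1.** *With $\psi_0,\dots,\psi_m$ and $\sigma$ as in Appendix A.1, all real $c_0,\dots,c_m$ satisfy*

$$\int\Big(\sum_{j=0}^mc_j\psi_j\Big)^2d\mu\ge\sigma\sum_{j=0}^mc_j^2.$$

*Proof.* Let $a=(1-k)/2$ and $f(u)=e^{au}/(1+e^u)$. Substituting $t=\kappa e^u$ gives $t^a\psi_j(t)=f(u+jh)$. The integral therefore equals

$$\frac{\sin\pi k}\pi\int_{\mathbb R}\Big(\sum_jc_jf(u+jh)\Big)^2du.$$

By (3), the Fourier transform of $f$ is $\hat f(\omega)=\pi/\sin(\pi(a-\mathrm i\omega))$. Since $|\sin(x+\mathrm iy)|\le e^{|y|}$, we have $|\hat f(\omega)|^2\ge\pi^2e^{-2\pi|\omega|}$.

Apply Plancherel's theorem and keep only the frequencies $|\omega|\le\pi/h$. The functions $e^{\mathrm ijh\omega}$ are orthogonal on this interval, so the integral is at least

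$$\frac{\sin\pi k}\pi\cdot\frac{\pi^2e^{-2\pi^2/h}}{2\pi}\int_{-\pi/h}^{\pi/h}\Big|\sum_jc_je^{\mathrm ijh\omega}\Big|^2d\omega=\frac{\pi\sin\pi k}h\,e^{-2\pi^2/h}\sum_jc_j^2.$$

The lemma follows from $h\le20$, $2\pi^2/h\le20/h\le1+40m/\Lambda$, and $\pi/(20e)\ge1/18$. ∎

### B.2 Sparsification with Linear Constraints

We use the following result of Lau, Wang and Zhou (2025, Theorem 1.1), and only for $N$ larger than a sufficiently large absolute multiple of $d$.

**Matrix partial coloring.** *There is an absolute constant $c_0>0$ such that the following holds. Let $A_1,\dots,A_N$ be symmetric $d\times d$ matrices with $\sum_i|A_i|\preceq I$, and let $\mathcal V\subseteq\mathbb R^N$ be a subspace of dimension at least $4N/5$. Then some $\xi\in\mathcal V\cap[-1,1]^N$ has at least $c_0N$ entries in $\{\pm1\}$ and satisfies $\|\sum_i\xi_iA_i\|\le16\sqrt{d/N}$.*

The next lemma is the iteration used by Reis & Rothvoss (2020) and Lau et al. (2025). We repeat it to keep track of the number of constraints.

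**Lemma B.2.** *Let $H_1,\dots,H_n\succeq0$ have mean $H\succ0$, let $a_1,\dots,a_n\in\mathbb R^q$, and let $0<\delta\le1/2$. There is $\gamma\ge0$ of size $O(q+d/\delta^2)$ with*

$$\sum_i\gamma_ia_i=\frac1n\sum_ia_i,\qquad-\delta H\preceq H_\gamma-H\preceq\delta H.$$

*Proof.* Let $N_0=C_0(q+d/\delta^2)$ for a large absolute constant $C_0\ge5$, and start from the uniform weights. Suppose that the current $\gamma$ has size $N>N_0$ and satisfies $H_\gamma\preceq2H$. On its support, apply the partial coloring theorem with

$$A_i=\tfrac12\gamma_iH^{-1/2}H_iH^{-1/2},\qquad\mathcal V=\Big\{\xi:\sum_i\xi_i\gamma_ia_i=0\Big\}.$$

Here $\dim\mathcal V\ge N-q\ge4N/5$. After replacing $\xi$ by $-\xi$ if necessary, at least $c_0N/2$ entries equal $-1$. Replace each $\gamma_i$ by $(1+\xi_i)\gamma_i$.

This update keeps the weights nonnegative and preserves $\sum_i\gamma_ia_i$. It reduces the size to at most $(1-c_0/2)N$, and changes $H^{-1/2}H_\gamma H^{-1/2}$ by at most $32\sqrt{d/N}$ in operator norm. The total change over any number of rounds is thus at most

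$$32\sqrt{d/N_0}\,\sum_{j\ge0}(1-c_0/2)^{j/2}\le\delta,$$

provided that $C_0$ is large enough. In particular, $H_\gamma\preceq2H$ holds throughout, and the iteration continues until the size is at most $N_0$. ∎
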